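# RS-Ins: A Square-Root Law for LCS-Based Edit Distance Certificates via Randomized Insertion

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized deletion smoothing (RS-Del) derives its edit distance certificates from one inequality involving longest common subsequences, which we call the LCS bound. We determine, up to absolute constants, the best worst-case Levenshtein radius obtainable from this bound by changing the smoothing mechanism. We consider tasks of at most $K$ labelled sequences whose classes are at edit distance at least $R$, where $2\le K\le e^R$. The mechanism is fixed before the task, and the base classifier is arbitrary. The best radius is $\Theta(\sqrt{R/\ln K})$. For two sequences and a decision threshold $\eta\in[e^{-R},1/2]$, the best radius for the favoured class is $\Theta(\sqrt{R\ln(1/\eta)})$. Both rates are attained by a new mechanism, *randomized insertion* (RS-Ins), whatever the sequence length and alphabet size. By contrast, on some pairs at distance at least $R$, RS-Del's certificate with equal thresholds gives radius only $2^{O(\sqrt{\log R})}$, for every deletion probability. The impossibility results apply to mechanisms satisfying the LCS bound, and not to those offering only its weaker Levenshtein consequence.

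## 1 Introduction

A smoothing mechanism must make nearby inputs look alike, so that predictions can be certified. It must also keep inputs from different classes distinguishable, so that the certified predictions are correct. For Gaussian noise, Euclidean distance governs both requirements [3]. For edit distance, the second is much less well understood.

Huang et al. [1] introduced RS-Del, which deletes each element independently with probability $p$. They bounded the change in confidence between two inputs in terms of a longest common subsequence (LCS). This bound yields a Levenshtein certificate and sharper certificates against restricted attackers. For example, each adversarial insertion multiplies a class's confidence by at least $p$, however small that confidence is. Such guarantees suit malware detection, where attackers often add content and defenders may flag a file on a small share of votes.

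The LCS bound does not say how much confidence a classifier can attain. Two questions therefore remain. Can another mechanism satisfy the same bound while separating classes better? If so, how large a radius can it certify?

We answer both in the worst case over finite tasks with a given margin $R$, the least distance between differently labelled sequences. Table 1 summarizes the results.

| Mechanism | Two sequences, equal thresholds | $K$ sequences, equal thresholds | Two sequences, threshold $\eta$ |
|---|---|---|---|
| RS-Del | at most $2^{O(\sqrt{\log R})}$ | at most $2^{O(\sqrt{\log R})}$ | not analysed |
| RS-Ins | $\Omega(\sqrt R)$ | $\Omega(\sqrt{R/\ln K})$ | $\Omega(\sqrt{R\ln(1/\eta)})$ |
| Any satisfying the LCS bound | $O(\sqrt R)$ | $O(\sqrt{R/\ln K})$ | $O(\sqrt{R\ln(1/\eta)})$ |

*Table 1: Worst-case radius given by the Levenshtein certificate (2) below, with the best base classifier, for $2\le K\le e^R$ and $e^{-R}\le\eta\le1/2$.*

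RS-Ins rests on a simple observation. At one particular rate, inserting random symbols turns every input into exactly uniform noise. We insert at a slightly higher rate. The resulting mechanism satisfies the LCS bound with no loss in constants. For long enough outputs, the overlap between any two of its output distributions decays exponentially in the edit distance of the inputs.

For the matching limits, we show that the LCS bound is equivalent to a monotonicity property in the subsequence order. Sets of binary sequences expand quickly in this order, which restricts what any such mechanism can reveal. The argument covers mechanisms that read their input, take unbounded time, and output objects other than sequences.

## 2 Preliminaries

**Sequence classification.** Let $\Omega\supseteq\{0,1\}$ be a finite alphabet. For $x,x'\in\Omega^\star$, write $d(x,x')$ for Levenshtein distance and $\ell(x,x')$ for the length of an LCS. We use the standard inequalities
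$$\max\{|x|,|x'|\}-\ell(x,x')\le d(x,x')\le |x|+|x'|-2\ell(x,x').$$
A *mechanism* assigns to each $x\in\Omega^\star$ a distribution $P_x$ on a common countable set. A *base classifier* $h$ maps that set to labels. The confidence in label $y$ is $\mu_y(x)=P_x(h^{-1}(y))$.

**Robustness certification.** Fix $p\in(0,1)$ and put $\delta=\ln(1/p)$. A mechanism satisfies the *LCS bound* with parameter $p$ if, for all $h,y,x,\bar x$,
$$\mu_y(\bar x)\ \ge\ p^{|\bar x|-|x|}\left(\mu_y(x)-1+p^{|x|-\ell(x,\bar x)}\right).\tag{1}$$
RS-Del satisfies (1) with $p$ equal to its deletion probability [1, Theorem 5].

A consequence of (1) is that $\mu_y(\bar x)\ge\mu_y(x)-1+p^r$ whenever $d(x,\bar x)\le r$. Suppose label $y$ is predicted whenever its confidence exceeds $\nu_y$. Following [1, Theorem 7], the *certified radius* at an input $x$ with true label $y$ is
$$r(x)=\frac1\delta\ln\frac1{1+\nu_y-\mu_y(x)}\tag{2}$$
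if $\mu_y(x)>\nu_y$, and zero otherwise. We do not round it. Every integer radius below $r(x)$ is certified.

**Tasks and thresholds.** Let $R\ge1$ be an integer. A *task of margin $R$* is a finite set of labelled sequences in which different labels imply distance at least $R$. Its *value* under a mechanism is the supremum, over base classifiers, of one of the following quantities.

- With *equal thresholds*, $\nu_y=1/2$ for every label. We take the least certified radius in the task.
- With *threshold $\eta\le1/2$*, the task is a pair $x_1,x_0$ labelled $1,0$, and $\nu_1=\eta$, $\nu_0=1-\eta$. We take $r(x_1)$ if $\mu_1(x_0)\le\eta$, and zero otherwise. This is the asymmetric setting of [1], with label 1 malicious.

The mechanism may depend on the margin, the number of sequences, the threshold and a length bound. It may not depend on the sequences themselves, since it could then simply output a noisy label.

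**Statistical distances.** We write
$$\mathrm{TV}(x,x')=\sum_z\big(P_x(z)-P_{x'}(z)\big)_+,\qquad \mathrm{BC}(x,x')=\sum_z\sqrt{P_x(z)P_{x'}(z)}.$$
Cauchy–Schwarz gives $1-\mathrm{TV}\ge \mathrm{BC}^2/2$. Information is measured in nats.

## 3 RS-Ins: Randomized insertion smoothing

We characterize the LCS bound in Section 3.1, define our mechanism in Section 3.2, and discuss its costs in Section 3.3. Proofs are collected in Appendices A–C.

### 3.1 Monotone smoothing

Call a mechanism *$p$-monotone* if
$$P_{x'}(z)\ge p\,P_x(z)\tag{3}$$
for every output $z$ whenever $x'$ is obtained from $x$ by one insertion.

**Proposition 1.** *A mechanism satisfies the LCS bound with parameter $p$ if and only if it is $p$-monotone. In that case $\mathrm{TV}(x,x')\le1-p^{d(x,x')}$.*

RS-Del is $p$-monotone because it removes the inserted element with probability $p$. We now obtain (3) in a different way.

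### 3.2 Randomized insertion mechanism

Add a padding symbol $\bot\notin\Omega$ and let $\tilde x=x\bot\bot\cdots$. Put $s=|\Omega|+p$ and fix an output length $m$. RS-Ins places a pointer at the start of $\tilde x$ and repeats the following step $m$ times.

> Let $c$ be the symbol under the pointer. With probability $p/s$, output $c$ and advance the pointer. Otherwise, leave the pointer in place and output a uniformly random symbol of $(\Omega\cup\{\bot\})\setminus\{c\}$.

Let $T(x,z)$ be the length of the longest prefix of $\tilde x$ that is a subsequence of $z$.

**Proposition 2.** *For every $x\in\Omega^\star$ and $z\in(\Omega\cup\{\bot\})^m$, RS-Ins has*
$$P_x(z)=p^{T(x,z)}/s^m.\tag{4}$$
*It is $p$-monotone, and therefore satisfies (1), for every $m$ and inputs of every length.*

*Remark 3.* At $p=1$ the output would be uniform for all inputs. For $p<1$, it is biased towards sequences in which the input is slow to appear. Formula (4) is an exponential mechanism [11] whose normalizing constant does not depend on the input. This is a weighted form of the classical fact that all words of one length have equally many supersequences of any given length [12].

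### 3.3 Practical considerations

**Base classifier.** Given a task, we predict the label of a task sequence $x$ minimizing $T(x,z)$. By (4), this is maximum likelihood. It needs one greedy pass over $z$ per task sequence.

**Output length and sampling.** For inputs of length at most $n$ and margin $R\le n$, we use $m=O(|\Omega|n)$. These outputs are much longer than those of RS-Del. The confidence we obtain is at least $1-\eta/2$, where $\eta=1/2$ for equal thresholds. Monte Carlo certification at significance $\alpha$ therefore recovers the guaranteed radius up to a constant factor from $O(\eta^{-1}\ln(1/\alpha))$ samples.

**Combining mechanisms.** We do not claim that insertion beats deletion on every task. However, releasing independent outputs of both, each with parameter $p$, is $p^2$-monotone. A base classifier for either can then be used with half its original radius.

## 4 Optimal edit distance radius

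### 4.1 Derivation outline

For fixed confidence, the radius (2) is proportional to $1/\delta$. The question is how small $\delta$ can be while the classes remain distinguishable. Section 4.2 shows that RS-Ins separates sequences at distance $R$ with an error exponent of order $\delta^2R$. Section 4.3 shows that no monotone mechanism reveals more than $O(\delta^2R+1)$ nats about a random binary sequence of length $O(R)$. A separate estimate excludes large radii obtained from a tiny $\delta$ and a tiny confidence gap.

### 4.2 Radius attained by randomized insertion

**Lemma 4 (Separation).** *Let $|x|,|x'|\le n$, $\lambda>0$ and $m\ge(2n+8\lambda)s/p$. Then RS-Ins satisfies*
$$\mathrm{BC}(x,x')\le\big(\cosh(\delta/2)\big)^{-d(x,x')}+2e^{-\lambda}.$$

The proof runs two pointers along the same output, as in the embedding of Chakraborty, Goldenberg and Koucký [6]. Each step that advances exactly one pointer contributes a factor $1/\cosh(\delta/2)$, and these steps form an edit script.

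**Theorem 5 (Attainable radius).** *Fix integers $R,n\ge1$.*

*(a) For $2\le K\le e^R$, there are $p,m$ such that, under RS-Ins, every task of margin $R$ with at most $K$ sequences of length at most $n$ has equal-threshold value at least $\frac1{60}\sqrt{R/\ln K}$.*

*(b) For $e^{-R}\le\eta\le1/2$, there are $p,m$ such that, under RS-Ins, every pair of margin $R$ and length at most $n$ has threshold-$\eta$ value at least $\frac1{60}\sqrt{R\ln(1/\eta)}$.*

### 4.3 Limits for all mechanisms satisfying the LCS bound

For $A\subseteq\{0,1\}^n$, let $\nabla A\subseteq\{0,1\}^{n+1}$ be the set of sequences obtained by inserting one bit into a member of $A$.

**Lemma 6 (Expansion under insertion).** *If $A$ has density $a$, then $\nabla A$ has density at least*
$$a+\frac{a(1-a)}{2\sqrt{n+1}}.$$

Extremal shadows in the binary subsequence order are classical [13, 14]. We include a short proof of the estimate in the form we need. Applying it to the level sets of $x\mapsto P_x(z)$ gives our first restriction.

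**Lemma 7 (Average distance).** *For a $p$-monotone mechanism and independent uniform $X,X'\in\{0,1\}^n$,*
$$\mathbb E\,\mathrm{TV}(X,X')\le2\sqrt{n+1}\,(e^\delta-1).$$

The second restriction remains useful when $\delta\sqrt n$ is large.

**Lemma 8 (Information).** *For a $p$-monotone mechanism, uniform $X\in\{0,1\}^n$ and $Z\sim P_X$,*
$$I(X;Z)\le8\delta^2n+\ln4.$$

To prove it, we embed $X$ in a longer uniform sequence that is independent of $Z$. The expected number of extra bits is controlled by $I(X;Z)$. By monotonicity, each extra bit multiplies the likelihood of $Z$ by at least $p$.

**Theorem 9 (Matching limits).** *Fix an integer $R\ge1$ and any mechanism satisfying the LCS bound with any parameter $p\in(0,1)$.*

*(a) For $2\le K\le e^R$, some task of margin $R$ with at most $K$ sequences has equal-threshold value at most $700\sqrt{R/\ln K}$.*

*(b) Some pair of margin $R$ has threshold-$\eta$ value at most $220\sqrt{R\ln(1/\eta)}$ for every $\eta\in(0,1/2]$.*

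*These tasks consist of binary sequences of length at most $32R$, each with its own label.*

*Remark 10.* For pairs with equal thresholds, the limit survives two relaxations (Appendix B.6). First, choosing among $J$ fixed mechanisms after seeing the task raises the bound only to $O(\sqrt{R\ln(2J)})$. This covers tuning $p$ over a grid. Second, the bound $O(\sqrt R)$ on (2) still holds if the one-insertion guarantee $\mu_y(x')\ge p\mu_y(x)$ is required only for confidences of at least $\delta/(32R+1)$. Thus the limit does not rest on exponentially rare events.

## 5 Case study: sequences that deletion confuses

The next example shows how far RS-Del can fall below the optimum. It uses Thue–Morse words, which are known to agree in their counts of short subsequences [16]. Set
$$u_0=0,\qquad v_0=1,\qquad u_{j+1}=u_jv_j,\qquad v_{j+1}=v_ju_j.$$

**Proposition 11.** *For integers $k\ge0$ and $R\ge1$, the sequences*
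$$x_1=(u_ku_kv_kv_k)^R,\qquad x_0=(u_kv_ku_kv_k)^R$$
*have length $2^{k+2}R$ and distance at least $R$. For every deletion probability, their equal-threshold value under RS-Del is at most $2^{k+2}R^{1/(k+1)}$.*

For fixed $k$, the margin is a constant fraction of the length. Taking $k+1=\lceil\sqrt{\log_2R}\rceil$ with $R\ge2$ gives length $R^{1+o(1)}$ and value at most $2^{2\sqrt{\log_2R}+2}$. On the same pairs, RS-Ins attains $\Omega(\sqrt R)$ with the same certificate formula.

## 6 Related work

RS-Del [1] has been extended to input-dependent deletion rates [2]. That work optimizes deletion, whereas we optimize over all mechanisms satisfying (1). Limits over broad families of smoothing distributions are known for $\ell_p$ threat models [4].

Subsampling also certifies classifiers of unordered sets [5]. For two sets whose symmetric difference has size $R$, independent deletion satisfies the analogue of (3) and gives radius $\Omega(R)$. One simply tests for an element of the larger one-sided difference. Theorem 9 shows that no mechanism satisfying (3) has this guarantee for sequences.

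The closest precursors of RS-Ins are the random-walk embedding of Chakraborty, Goldenberg and Koucký [6] and McCauley's locality-sensitive hash [7]. The pointer process, padding, and extraction of an edit script from two walks come from this line of work. The quadratic distortion in [6] also anticipates the square-root scale. Those works control Hamming distances or collision probabilities, which does not give the pointwise inequality (3). Our additions are the output law (4), its exact monotonicity and separation exponent, and the proof of optimality under (1).

Edit distance on sequences of length at most $n$ embeds in $\ell_1$ with distortion $\exp(O(\sqrt{\log n\log\log n}))$ [8], and a recent preprint gives a lower bound of the same form [9]. Sampling features of such an embedding yields an additive Levenshtein guarantee, with radius of order $R$ divided by the distortion. This exceeds $\sqrt R$ for large margins. Theorem 9 shows that this gain requires giving up (1).

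Condition (3) resembles one-sided differential privacy [10]. Information bounds of order $\delta^2n$ are known for two-sided differential privacy on product distributions [17]. Those arguments bound likelihood ratios under a substitution, which (3) leaves unbounded. Our proof instead adapts Marton's sequential coupling method [15] to insertions.

## 7 Conclusion

The LCS bound can be met by inserting symbols as well as by deleting them. For finite tasks, in the parameter ranges of Table 1, insertion attains the best worst-case radius that the resulting Levenshtein certificate permits, up to absolute constants. That radius grows as the square root of the margin.

**Broader impact and limitations.** Our results concern the existence of accurate, certifiable classifiers on a given finite task. We prove no generalization bound and report no experiments. RS-Ins produces long, nearly uniform outputs, on which standard architectures may be hard to train. The limits concern the radius (2), and do not cover certificates that use more information about the input or base classifier. Constants are not optimized.

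## References

[1] Z. Huang, N. G. Marchant, K. Lucas, L. Bauer, O. Ohrimenko, B. I. P. Rubinstein. RS-Del: Edit distance robustness certificates for sequence classifiers via randomized deletion. NeurIPS, 2023.

[2] Z. Huang, N. G. Marchant, O. Ohrimenko, B. I. P. Rubinstein. AdaptDel: Adaptable deletion rate randomized smoothing for certified robustness. arXiv:2511.09316.

[3] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[4] G. Yang et al. Randomized smoothing of all shapes and sizes. ICML, 2020.

[5] H. Liu, J. Jia, N. Z. Gong. PointGuard: Provably robust 3D point cloud classification. CVPR, 2021.

[6] D. Chakraborty, E. Goldenberg, M. Koucký. Streaming algorithms for embedding and computing edit distance in the low distance regime. STOC, 2016.

[7] S. McCauley. Approximate similarity search under edit distance using locality-sensitive hashing. arXiv:1907.01600.

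[8] R. Ostrovsky, Y. Rabani. Low distortion embeddings for edit distance. J. ACM, 2007.

[9] OpenAI. Edit distance in $\ell_1$: Matching bounds up to constants in the exponent. Preprint, github.com/openai/math, 2026.

[10] S. Doudalis, I. Kotsogiannis, S. Haney, A. Machanavajjhala, S. Mehrotra. One-sided differential privacy. arXiv:1712.05888.

[11] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[12] V. Chvátal, D. Sankoff. Longest common subsequences of two random sequences. J. Appl. Probab., 1975.

[13] T.-N. Danh, D. E. Daykin. Ordering integer vectors for coordinate deletions. J. London Math. Soc., 1997.

[14] R. Ahlswede, N. Cai. Shadows and isoperimetry under the sequence-subsequence relation. Combinatorica, 1997.

[15] K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory, 1986.

[16] B. Manvel, A. Meyerowitz, A. Schwenk, K. Smith, P. Stockmeyer. Reconstruction of sequences. Discrete Math., 1991.

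[17] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

If $\bar x$ is obtained from $x$ by one insertion, (1) reads $\mu_y(\bar x)\ge p\mu_y(x)$. Choosing $h^{-1}(y)=\{z\}$ gives (3).

Conversely, assume (3), and let $w$ be an LCS of $x$ and $\bar x$, of length $\ell$. Iterating (3) gives, pointwise,
$$P_x\ge p^{|x|-\ell}P_w,\qquad P_{\bar x}\ge p^{|\bar x|-\ell}P_w.$$
Applied to the complement of $h^{-1}(y)$, the first inequality gives $\mu_y(w)\ge1-p^{\ell-|x|}(1-\mu_y(x))$. Multiplying by $p^{|\bar x|-\ell}$ and using the second gives (1).

Both $P_x$ and $P_{\bar x}$ dominate $p^{d(x,\bar x)}P_w$, which proves the total variation bound. ∎

### A.2 Proof of Proposition 2

At each step, the symbol under the pointer has probability $p/s$ and every other symbol has probability $1/s$. The pointer advances exactly when its symbol is output. It therefore matches $\tilde x$ greedily into $z$ and advances $T(x,z)$ times. This proves (4).

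Let $x'$ be obtained from $x$ by one insertion. A prefix of $\tilde x'$ of length $t\ge1$ contains the prefix of $\tilde x$ of length $t-1$ as a subsequence. Hence $T(x',z)\le T(x,z)+1$, and (4) gives (3). ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4

Let $k_c$ be the one-step output law when the pointer reads $c$. Define an auxiliary process with one pointer on $\tilde x$ and one on $\tilde x'$. When they read $c$ and $c'$, draw a symbol from $(k_c+k_{c'})/2$ and advance each pointer that reads this symbol. Let $Q$ be the law of the first $m$ symbols. Let $M(z)$ count the steps in which exactly one pointer advances.

If the drawn symbol matches both pointers or neither, its probabilities under $k_c$ and $k_{c'}$ are equal. If it matches exactly one, they are $p/s$ and $1/s$. Their geometric mean is then their arithmetic mean multiplied by
$$\beta=\frac{2\sqrt p}{1+p}=\frac1{\cosh(\delta/2)}.$$
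Multiplying over the steps gives $\sqrt{P_x(z)P_{x'}(z)}=Q(z)\beta^{M(z)}$. Thus $\mathrm{BC}(x,x')=\mathbb E_Q\,\beta^M$.

Suppose both pointers advance at least $n$ times, so all of $x$ and $x'$ is consumed. A joint advance consumes two equal symbols, so it never pairs padding with an element of $\Omega$. The jointly consumed elements of $x$ and $x'$ therefore form a common subsequence. Each remaining element is consumed in its own step counted by $M$. Hence
$$M\ge|x|+|x'|-2\ell(x,x')\ge d(x,x').$$

Given any history, each pointer advances with probability at least $p/s$. Its number of advances thus stochastically dominates a binomial variable with mean $mp/s\ge2n+8\lambda$. By Chernoff's bound, this number is below $n$ with probability at most $e^{-mp/(8s)}\le e^{-\lambda}$. Therefore $\mathbb E_Q\,\beta^M\le\beta^{d(x,x')}+2e^{-\lambda}$. ∎

### B.2 Proof of Theorem 5

Set $\eta=1/2$ in (a) and $K=2$ in (b). Put $\lambda=\ln(6K/\eta)$ and $t=\lambda/R$. In both cases $\lambda\le R+\ln12$, so $t\le4$. Choose $\delta>0$ with $\cosh(\delta/2)=e^t$, and take $m=\lceil(2n+8\lambda)s/p\rceil$. Then
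$$\delta=2t+2\ln\left(1+\sqrt{1-e^{-2t}}\right)\le2t+2\sqrt{2t}\le7\sqrt t.$$
By Lemma 4, differently labelled task sequences have $\mathrm{BC}\le3e^{-\lambda}$.

Use the base classifier of Section 3.3. If it mislabels an output $z$ of a task sequence $x$, then some differently labelled $x'$ has $P_{x'}(z)\ge P_x(z)$. In that case $P_x(z)\le\sqrt{P_x(z)P_{x'}(z)}$. Summing over $z$ and $x'$, the error probability at $x$ is at most $3Ke^{-\lambda}=\eta/2$.

Every task sequence is therefore classified correctly. Those whose label has threshold $\eta$ have radius at least
$$\frac17\sqrt{\frac R\lambda}\,\ln\frac2{3\eta}.$$
In (a), $\lambda=\ln(12K)\le5\ln K$ and the last factor is $\ln(4/3)>0.28$. In (b), $\lambda=\ln(12/\eta)\le5\ln(1/\eta)$ and the last factor is at least $0.4\ln(1/\eta)$. Both claims follow from $0.28/(7\sqrt5)>1/60$. ∎

### B.3 Proof of Lemma 6

Write $\psi(a)=a(1-a)$. We induct on $n$. For $n=0$, the density is 0 or 1 and the claim is immediate.

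Let $n\ge1$ and $c=1/(2\sqrt n)$. For a set $B$ of binary sequences, write $B_b=\{w:bw\in B\}$. The two sections of $A$ have densities $a+\theta$ and $a-\theta$ for some $\theta\ge0$. An insertion can be made before or after the first bit, so
$$(\nabla A)_b\supseteq A\cup\nabla(A_b).$$
By induction, the larger section gains density at least $c\psi(a+\theta)$. The smaller gains at least $\max\{\theta,c\psi(a-\theta)\}$. The total gain is the average of the two gains.

If $\theta\ge2c\psi(a)$, the total gain is at least $c\psi(a)$. Otherwise, it is at least
$$c\big(\psi(a)-\theta^2\big)\ge c\psi(a)\big(1-4c^2\psi(a)\big)\ge c(1-c^2)\psi(a).$$
Finally, $(1-c^2)^2\ge1-\frac1{2n}\ge\frac n{n+1}$, so $c(1-c^2)\ge1/(2\sqrt{n+1})$. ∎

### B.4 Proof of Lemma 7

Fix $z$ and put $f_z(x)=P_x(z)$ on $\{0,1\}^n$. For $w\in\{0,1\}^{n+1}$, let $g_z(w)$ be the maximum of $f_z$ over the length-$n$ subsequences of $w$. Then $\{g_z>t\}=\nabla\{f_z>t\}$ for all $t\ge0$.

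Let $a_t$ be the density of $\{f_z>t\}$. Integrating Lemma 6 gives, for uniform inputs,
$$\mathbb Eg_z-\mathbb Ef_z\ge\frac{\int_0^\infty a_t(1-a_t)\,dt}{2\sqrt{n+1}}=\frac{\mathbb E\big(f_z(X)-f_z(X')\big)_+}{2\sqrt{n+1}}.$$
Now sum over $z$. We have $\sum_zf_z=1$, and (3) gives $\sum_zg_z(w)\le\sum_zP_w(z)/p=e^\delta$. The numerators on the right sum to $\mathbb E\,\mathrm{TV}(X,X')$. ∎

### B.5 Proof of Lemma 8

Let $\bar P=\mathbb EP_X$ and $\Lambda=P_X(Z)/\bar P(Z)$, so that $I:=I(X;Z)=\mathbb E\ln\Lambda$. This is finite, since $I\le n\ln2$.

Draw $Z\sim\bar P$ and, independently, uniform bits $Y_1,Y_2,\ldots$. Construct $X$ as follows. Let $\pi_i$ be the conditional law of $X_i$ given $Z$ and $X_{<i}$. Read fresh bits of $Y$, accepting a bit $b$ with probability $\pi_i(b)/\max\pi_i$, and let $X_i$ be the first accepted bit. This is rejection sampling from $\pi_i$, so $(X,Z)$ has the required joint law.

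Given the past, step $i$ reads $2\max\pi_i$ bits in expectation. Let $W$ be the total number of rejected bits. Pinsker's inequality, Cauchy–Schwarz and the chain rule give
$$\mathbb EW=\sum_{i=1}^n\mathbb E(2\max\pi_i-1)\le\sum_{i=1}^n\mathbb E\sqrt{2\,\mathrm{KL}(\pi_i\|\mathrm{uniform})}\le\sqrt{2nI}.\tag{5}$$

Fix an integer $t\ge0$. On the event $W\le t$, the sequence $X$ is a subsequence of $Y_{\le n+t}$. On this event, (3) gives $P_X(Z)\le e^{\delta t}P_{Y_{\le n+t}}(Z)$. Since $Y$ and $Z$ are independent,
$$\mathbb E\big[\Lambda\mathbf 1_{W\le t}\big]\le e^{\delta t}\,\mathbb E\frac{P_{Y_{\le n+t}}(Z)}{\bar P(Z)}\le e^{\delta t}.$$
The outer inequality extends to real $t\ge0$ by rounding down. Hence
$$\mathbb E\big[\Lambda e^{-2\delta W}\big]=\int_0^\infty2\delta e^{-2\delta t}\,\mathbb E\big[\Lambda\mathbf 1_{W\le t}\big]\,dt\le2.$$
Jensen's inequality and (5) now yield
$$I\le2\delta\sqrt{2nI}+\ln2\le\tfrac12I+4\delta^2n+\ln2.$$
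Rearranging proves the lemma. ∎

### B.6 Proof of Theorem 9 and Remark 10

Put $n=32R$, and let $X,X'$ be independent and uniform in $\{0,1\}^n$. Call a pair *far* if its distance is at least $R$. A pair that is not far has a common subsequence of length $n-R$, so
$$\Pr[(X,X')\text{ is not far}]\le\binom nR^22^{-(n-R)}\le(32e)^{2R}2^{-31R}\le e^{-12R}.\tag{6}$$
By Lemma 8, $I=I(X;Z)\le256\delta^2R+\ln4$.

**Part (b).** For a pair $x_1,x_0$, let $D=-\ln(1-\mathrm{TV}(x_1,x_0))$, and put $L=\ln(1/\eta)\ge\ln2$. If $\mu_1(x_0)\le\eta$, then $1+\eta-\mu_1(x_1)$ is at least $\eta$ and at least $1-\mathrm{TV}(x_1,x_0)$. The value of the pair is therefore at most
$$\min\{L,D\}/\delta\le\sqrt{LD}/\delta.\tag{7}$$
We choose the pair according to $\delta$, independently of $\eta$.

*Case 1: $\delta\le1/(96\sqrt R)$.* Since $e^\delta-1\le2\delta$ and $n+1\le36R$, Lemma 7 gives $\mathbb E\,\mathrm{TV}\le24\delta\sqrt R$. By Markov's inequality and (6), some far pair has $\mathrm{TV}\le48\delta\sqrt R\le1/2$. For this pair $D\le2\,\mathrm{TV}$, so its value is at most $D/\delta\le96\sqrt R\le220\sqrt{RL}$.

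*Case 2: $1/(96\sqrt R)<\delta\le1/8$.* With $\bar P$ and $\Lambda$ as in B.5, Cauchy–Schwarz and Jensen's inequality give
$$\mathbb E\,\mathrm{BC}(X,X')=\sum_z\Big(\mathbb E\sqrt{P_X(z)}\Big)^2\ge\Big(\sum_z\mathbb E\sqrt{P_X(z)\bar P(z)}\Big)^2=\big(\mathbb E\Lambda^{-1/2}\big)^2\ge e^{-I}.$$
Here $I\le4R+\ln4$, so $e^{-12R}\le e^{-I}/2$. By (6) and $\mathrm{BC}\le1$, some far pair has $\mathrm{BC}\ge e^{-I}/2$. For this pair $1-\mathrm{TV}\ge e^{-2I}/8$, and hence
$$D\le512\delta^2R+\ln128\le(512+96^2\ln128)\,\delta^2R\le220^2\delta^2R.$$
Now apply (7).

*Case 3: $\delta>1/8$.* Take the pair $1^R,0^R$. Proposition 1 gives $D\le\delta R\le8\delta^2R$, and (7) applies again.

**Part (a).** If $\ln K<14$, use the pair from (b) with $\eta=1/2$. Its equal-threshold value is at most $220\sqrt{R\ln2}\le700\sqrt{R/\ln K}$.

Suppose $\ln K\ge14$. Let $C=(X^{(1)},\ldots,X^{(K)})$ consist of independent uniform sequences in $\{0,1\}^n$, with distinct labels. By (6), it fails to have margin $R$ with probability at most $K^2e^{-12R}<1/2$. Let $V$ be an independent uniform index and $Z\sim P_{X^{(V)}}$. Then
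$$I(V;Z\mid C)\le I(V,C;Z)=I(X^{(V)};Z)\le256\delta^2R+\ln4.$$
By Markov's inequality, some fixed $C$ has margin $R$ and $I(V;Z)\le512\delta^2R+4\ln2$.

If this task has value zero, we are done. Otherwise some base classifier recovers $V$ with probability above $1/2$. Fano's inequality then gives $I(V;Z)\ge\frac12\ln K-\ln2$, so
$$512\delta^2R\ge\tfrac12\ln K-5\ln2\ge\tfrac14\ln K.$$
With equal thresholds, every radius is at most $(\ln2)/\delta\le32\sqrt{R/\ln K}$. ∎

**Remark 10.** Suppose both members of a pair have positive radius under equal thresholds. Then $g=\mu_1(x_1)-1/2$ is at most $\min\{\mathrm{TV},1/2\}$. Since $-\ln(1-g)\le2g$, the value of the pair is at most
$$2\min\{\mathrm{TV}(x_1,x_0),\,1/2\}/\delta.\tag{8}$$
This is at most 1 when $\delta\ge1$, so assume $\delta<1$.

For the first claim, changing one of the $2n$ bits of $(X,X')$ changes $\mathrm{TV}(X,X')$ by at most $1-p\le\delta$. By McDiarmid's inequality, $\mathrm{TV}$ exceeds its mean by more than $\delta\sqrt{n\ln(2J)}$ with probability at most $1/(2J)$. A union bound with (6) gives a far pair for which none of the $J$ mechanisms has such an excess. Lemma 7 and (8) finish the argument.

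For the second claim, put $\gamma=\delta/(n+1)$. The relaxed guarantee implies $P_w(A)\ge pP_x(A)-\gamma$ for every set $A$ whenever $w$ is obtained from $x$ by one insertion. Equivalently, $\sum_z(pP_x(z)-P_w(z))_+\le\gamma$. Each $w\in\{0,1\}^{n+1}$ has at most $n+1$ subsequences of length $n$, so in B.4 we get $\sum_zg_z(w)\le(1+\delta)e^\delta$. Thus $\mathbb E\,\mathrm{TV}=O(\delta\sqrt n)$, and Markov's inequality, (6) and (8) give the claim. ∎

## C Proof of Proposition 11

Fewer than $R$ edits to $x_1$ leave one of its $R$ copies of $u_ku_kv_kv_k$ intact. This word cannot occur contiguously in $x_0$. Indeed, $x_0$ has period $2^{k+1}$, so an occurrence would force $u_ku_k=v_kv_k$, although $u_k$ and $v_k$ begin with different bits. Hence $d(x_1,x_0)\ge R$.

Multiply finitely supported signed measures on sequences by concatenation. The $\ell_1$ norm is submultiplicative, and the identity $\mathbf 1$ is the unit mass on the empty sequence. Under RS-Del, $P_{xw}=P_xP_w$. Put $U_j=P_{u_j}$, $V_j=P_{v_j}$ and $\Delta_j=U_j-V_j$. Then
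$$\Delta_{j+1}=U_jV_j-V_jU_j=\Delta_j(V_j-\mathbf 1)-(V_j-\mathbf 1)\Delta_j.$$
We have $\|\Delta_0\|_1\le2\delta$ and $\|V_j-\mathbf 1\|_1=2(1-p^{2^j})\le2^{j+1}\delta$. Thus $\|\Delta_{j+1}\|_1\le2^{j+2}\delta\|\Delta_j\|_1$, which gives
$$\mathrm{TV}(u_k,v_k)\le\delta(2^{k+1}\delta)^k.$$
The sequences $x_1$ and $x_0$ differ in $2R$ aligned blocks of length $2^k$. Replacing these one at a time yields
$$\mathrm{TV}(x_1,x_0)\le R(2^{k+1}\delta)^{k+1}.$$
By (8), the value is at most $2\,\mathrm{TV}(x_1,x_0)^{1/(k+1)}/\delta\le2^{k+2}R^{1/(k+1)}$. ∎
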